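\documentclass[aps,pra,onecolumn]{revtex4}

\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\ket}[1]{\left| #1 \right\rangle}
\newcommand{\bra}[1]{\left\langle #1 \right|}
\newcommand{\braopket}[3]{\langle #1|#2|#3\rangle}
\newcommand{\proj}[1]{| #1\rangle\!\langle #1 |}
\newcommand{\KL}[2]{S\left(#1\|#2\right)}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Avg}{\overline{\mathcal{R}}}
\def\Id{1\!\mathrm{l}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The price of learning a quantum state from its audits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An experimentalist reports a density matrix for each of $T$ successive
$d$-level systems. An auditor measures each system in an eigenbasis of the
report and fines her by the logarithmic score. We determine how much she must
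lose, relative to the best fixed report, when these outcomes are her only data.
For all $d\geq2$ and $T\geq1$, the minimax expected regret is
$T\ln(1+\sqrt{d^3/T})$ up to universal constants, both for identically prepared
systems and for correlated or adaptive sources. For identical copies of a state
with eigenvalues $p_1\geq\dots\geq p_d$ and unknown eigenbasis, the optimal
regret is $\sqrt{T}\sum_{i<j}\sqrt{p_j}\ln(p_i/p_j)$, up to universal factors
and an additive $O(d^3\ln^3(eT))$. One explicit strategy, which knows neither
$T$ nor the spectrum, attains both bounds.
\end{abstract}

\maketitle

A forecaster who is scored on a sequence of classical events can learn from the
same events. Under the logarithmic score, her ignorance of a $d$-outcome source
costs about $\frac{d-1}{2}\ln T$ over $T$ rounds~\cite{KT}. The quantum version
of this score was found by Blume-Kohout and Hayden~\cite{BKH}. In their honest
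experimentalist reward scheme (HERS), the system is measured in an eigenbasis of
the reported state $\sigma$, and the payment is the logarithm of the observed
eigenvalue. When the true state is $\rho$, a wrong report costs the relative
entropy $\KL{\rho}{\sigma}$. They showed that the best single report is the
Bayesian mean.

When this test is repeated, each report also selects the measurement, and so
determines what the forecaster learns. Here we find the resulting cost of
ignorance, up to universal constants, for every dimension and every number of
rounds. We also find how its leading term depends on the spectrum of the state.
The strategy that achieves these rates is a matrix form of Laplace's rule of
succession in which the eigenvectors are deliberately misreported.

\textbf{The Audited Experimentalist: }
In each round $t=1,\dots,T$, Alice's apparatus emits a system of dimension
$d\geq2$. She hands Bob a report
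$\sigma_t=\sum_k s_k\proj{f_k}$, which may be chosen at random. Bob measures in
the basis $\{\ket{f_k}\}$, announces the outcome $k$, and fines her $-\ln s_k$.
Alice has no other access to the systems. If $\sigma_t$ is degenerate, she names
the basis; she could enforce her choice anyway, at arbitrarily small cost, by
splitting the eigenvalues.

Let $\rho_t$ be the state of the $t$th system, conditioned on everything that
happened in earlier rounds. A \emph{general source} may let $\rho_t$ depend on
that past in any way, but not on the coins Alice tosses in round $t$. This
includes drifting sources, adaptive adversaries, and arbitrary entangled states
of the $T$ systems. An \emph{i.i.d.\ source} has $\rho_t=\rho$ for all $t$.

Put $\overline{\rho}=\frac1T\sum_t\E\rho_t$. The minimum of
$-\sum_t\E\Tr\rho_t\ln\sigma$ over fixed reports $\sigma$ is
$TH(\overline{\rho})$, where $H$ is the von Neumann entropy. Alice's
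\emph{regret} is her excess over this amount,
\begin{equation}
\Reg_T=-\sum_{t=1}^T\E\Tr\rho_t\ln\sigma_t-TH(\overline{\rho}).
\end{equation}
For an i.i.d.\ source, $\Reg_T=\sum_t\E\,\KL{\rho}{\sigma_t}$.

\textbf{Honest reports can stop her learning}: The obvious strategy is to report
the posterior mean in every round. It can fail completely.

\begin{lemma}
Let an i.i.d.\ source be drawn from a unitarily invariant prior that is not
concentrated on $\Id/d$. Suppose that Alice always reports her posterior mean,
and that the basis is changed only when it fails to diagonalize her report. Then
her average regret is at least $gT$, where $g>0$ depends only on the prior.
\end{lemma}

\textbf{Proof}: While every measurement has been made in the first basis, the
likelihood depends only on the diagonal of $\rho$ in that basis. The posterior is
then invariant under diagonal unitaries, so its mean is diagonal. By induction
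the basis never changes. Every diagonal $\sigma$ has
$\KL{\rho}{\sigma}\geq H(\mathrm{diag}\,\rho)-H(\rho)$, and the prior mean $g$ of
the right side is positive. \qed

\textbf{The price of ignorance}: Our first result identifies the best
worst-case performance. ``The exploring strategy'' is the one defined below. It
depends only on $d$.

\begin{theorem}[Minimax regret]
\label{thm:minimax}
There are universal constants $c,C>0$ such that, for all $d\geq2$ and $T\geq1$:
\begin{enumerate}
\item[(a)] Against every general source, the exploring strategy has
$\Reg_T\leq C\,T\ln\big(1+\sqrt{d^3/T}\big)$.
\item[(b)] For every strategy, some i.i.d.\ source forces
$\Reg_T\geq c\,T\ln\big(1+\sqrt{d^3/T}\big)$.
\end{enumerate}
\end{theorem}

For $T\geq d^3$ the minimax regret is therefore of order $\sqrt{d^3T}$, with no
logarithmic factor. No lower bound on the eigenvalues of the source is assumed,
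although the fines are unbounded.

Our second result says which states are expensive. For a spectrum
$p=(p_1\geq\dots\geq p_d)$, define
\begin{equation}
\Gamma(p)=\sum_{i<j}\sqrt{p_j}\,\ln\frac{p_i}{p_j},
\end{equation}
where terms with $p_j=0$ are zero.

\begin{theorem}[Regret for each spectrum]
\label{thm:spectrum}
There is a universal constant $C$ such that, for all $d\geq2$, $T\geq1$ and
spectra $p$:
\begin{enumerate}
\item[(a)] Against every i.i.d.\ source with spectrum $p$, the exploring strategy
has
\begin{equation}
\Reg_T\leq 7\,\Gamma(p)\sqrt{T}+C\,d^3\ln^3(eT).
\end{equation}
\item[(b)] Consider any strategy, which may depend on $p$ and $T$. Let $\Avg_T$
be its regret averaged over i.i.d.\ sources with spectrum $p$ and Haar-random
eigenbasis. Then
\begin{equation}
\label{eq:lower}
\Avg_T\,\big(\Avg_T+d^3\big)\geq\frac{\Gamma(p)^2\,T}{625},
\qquad\text{so that}\qquad
\Avg_T\geq\frac{\Gamma(p)\sqrt{T}}{25}-d^3 .
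\end{equation}
\end{enumerate}
\end{theorem}

The function $\Gamma$ vanishes exactly when $\rho$ is proportional to a
projector. Those states can be learned with polylogarithmic regret, while every
other spectrum costs order $\sqrt T$. Since
$\sqrt{p_j}\ln(p_i/p_j)\leq\sqrt{p_i}$, a state of rank $n$ has
$\Gamma\leq n^{3/2}$, whatever the ambient dimension.

\textbf{The Exploring Experimentalist: }
Set $\kappa=100d^2$ and $m=d\kappa=100d^3$. Alice keeps a matrix of counts,
starting from $Y_0=\kappa\Id$. In round $t$ she diagonalizes
$Y=Y_{t-1}=\sum_i y_i\proj{i}$, with $y_1\geq\dots\geq y_d\geq\kappa$, and
proceeds as follows.
\begin{enumerate}
\item She draws $\nu\in\mathbb{Z}_d$ and $z\in\{\pm1,\pm\mathrm{i}\}$ uniformly
and independently, and pairs $i<j$ whenever $i+j\equiv\nu\pmod d$. The pairs are
disjoint, and each possible pair occurs with probability $1/d$.

\item For each pair $i<j$ she sets
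\begin{equation}
\theta=\theta_{ij}=\min\left\{\frac1{10},\ \frac{d\sqrt{y_j}}{y_i-y_j}\right\},
\end{equation}
with $\theta=1/10$ if $y_i=y_j$, and rotates the two eigenvectors:
\begin{equation}
\ket{f_i}=\sqrt{1-\theta}\ket{i}+z\sqrt{\theta}\ket{j},\qquad
\ket{f_j}=\sqrt{1-\theta}\ket{j}-\bar z\sqrt{\theta}\ket{i}.
\end{equation}
An unpaired index has $\ket{f_k}=\ket{k}$. She reports
$\sigma_t=\sum_k y_k\proj{f_k}/\Tr Y$.

\item She converts Bob's outcome into a matrix $\Delta$. An unpaired outcome $k$
gives $\Delta=\proj{k}$. For a pair $i<j$, put $\beta=\theta/(1-2\theta)$ and
$\omega=-d\bar z/\sqrt{\theta(1-\theta)}$. Then
\begin{equation}
\Delta=
\begin{cases}
(1+\beta)\proj{i}-\beta\proj{j} & \text{on outcome } i,\\[2pt]
(1+\beta)\proj{j}-\beta\proj{i}+\omega\ket{i}\!\bra{j}+\bar\omega\ket{j}\!\bra{i}
 & \text{on outcome } j.
\end{cases}
\end{equation}

\item She obtains $Y_t$ from $Y+\Delta$ by raising every eigenvalue below
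$\kappa$ to $\kappa$.
\end{enumerate}
The update requires diagonalizing a single $2\times2$ block. A rotation adds a
fine proportional to $\theta$, and yields an estimate of an off-diagonal element
whose variance grows like $1/\theta$. The choice of $\theta_{ij}$ balances these
two costs. Only the outcome that Alice considers less likely is used to estimate
the off-diagonal element, which keeps the variance small near the boundary of
state space.

Within a round we write $\rho=\rho_t$, take matrix elements in the eigenbasis of
$Y$, and let $\E_t$ denote expectation given the past. Because
$d\leq\sqrt{y_j}/10$, the angles obey
\begin{equation}
\label{eq:theta}
\frac{d\sqrt{y_j}}{y_i}\leq\theta_{ij}\leq\frac{y_j}{5y_i},
\qquad
\frac1{\theta_{ij}}\leq10+\frac{y_i-y_j}{d\sqrt{y_j}} .
\end{equation}
For the upper bound on $\theta$, use $\theta\leq1/10$ when $y_i\leq2y_j$, and
$\theta\leq2d\sqrt{y_j}/y_i$ otherwise.

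\begin{lemma}
\label{lem:round}
We have $\Tr\Delta=1$ and $\E_t\Delta=\rho$. Every outcome has
$|\Delta_{kk}|\leq9/8$, and $|\Delta_{ij}|^2\leq y_i/9$ for $i<j$. For $i<j$ and
$\mu\geq0$,
\begin{equation}
\label{eq:moments}
\E_t|\Delta_{ij}|^2=d\left(\frac{\rho_{jj}}{\theta_{ij}}
+\frac{\rho_{ii}}{1-\theta_{ij}}\right),
\qquad
\E_t\sum_k\frac{\Delta_{kk}^2}{y_k+\mu}\leq3\Tr\rho\,(Y+\mu)^{-1}.
\end{equation}
\end{lemma}

\textbf{Proof}: Condition on the pairing, and let $i<j$ be a pair. Outcome $j$
has probability
\[
(1-\theta)\rho_{jj}+\theta\rho_{ii}
-\sqrt{\theta(1-\theta)}\,(z\rho_{ij}+\bar z\rho_{ji}).
\]
Since $\E z=\E z^2=0$, the conditional mean of $\Delta_{ij}$ is $d\rho_{ij}$.
Averaged over $z$, the two outcomes have probabilities
\begin{equation}
\label{eq:q}
q_i=\rho_{ii}-\theta(\rho_{ii}-\rho_{jj}),\qquad
q_j=\rho_{jj}+\theta(\rho_{ii}-\rho_{jj}).
\end{equation}
The conditional mean of $\Delta_{ii}$ is thus $q_i+\beta(q_i-q_j)=\rho_{ii}$, and
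likewise for $\Delta_{jj}$. That of $|\Delta_{ij}|^2$ is $q_j|\omega|^2$. The pair
occurs with probability $1/d$, which gives $\E_t\Delta=\rho$ and the equality in
Eq.~(\ref{eq:moments}). The bounds on the entries follow from
$\beta\leq5\theta/4\leq1/8$ and
$|\omega|^2\leq\frac{10}{9}dy_i/\sqrt{y_j}\leq y_i/9$.

The conditional mean of $\Delta_{ii}^2$ is
$(1+\beta)^2q_i+\beta^2q_j\leq2(\rho_{ii}+\theta\rho_{jj})$, and the same holds
with $i$ and $j$ exchanged. By Eq.~(\ref{eq:theta}),
$\theta/(y_j+\mu)\leq1/(5(y_i+\mu))$, and trivially
$\theta/(y_i+\mu)\leq1/(10(y_j+\mu))$. For an unpaired index, the conditional
mean of $\Delta_{kk}^2$ is $\rho_{kk}$. Summing gives the inequality in
Eq.~(\ref{eq:moments}). \qed

\textbf{The counts grow where the source has weight}: The increments $\Delta$
are not positive, so this has to be proved. We must also control the amount added
in step 4. Its expected total after $t$ rounds is $P_t=\E\Tr Y_t-m-t$, which is
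nonnegative and nondecreasing. Put $y_*=(\sqrt\kappa+\sqrt{T/d})^2$.

\begin{lemma}
\label{lem:growth}
In every round $Y+\Delta>0$. For every general source and every $T$, we have
$P_T\leq\sqrt{2mT}$ and $P_T\leq m\ln(y_*/\kappa)$. For $0<\alpha\leq1$,
\begin{equation}
\label{eq:growth}
\sum_{t=1}^T\E\Tr\rho_tY_{t-1}^{-\alpha}\leq2d\int_\kappa^{y_*}y^{-\alpha}\,\mathrm{d}y .
\end{equation}
\end{lemma}

\textbf{Proof}: Fix $\mu\geq0$. Let $Z=(Y+\mu)^{-1/2}\Delta(Y+\mu)^{-1/2}$ and
$b=\Tr\rho(Y+\mu)^{-1}=\E_t\Tr Z$. The matrix $Z$ is supported on a $2\times2$
block, so Lemma~\ref{lem:round} gives
$\|Z\|\leq9/(8\kappa)+1/(3\sqrt\kappa)<1/2$. Hence $Y+\Delta>0$, and
$\ln\det(\Id+Z)\geq\Tr Z-\Tr Z^2$. By Eq.~(\ref{eq:theta}),
\[
\frac{d}{(y_i+\mu)\theta_{ij}}\leq\frac1{10d},\qquad
\frac{d}{(y_j+\mu)(1-\theta_{ij})}\leq\frac1{10d}.
\]
Each index belongs to $d-1$ pairs $i<j$, so Eq.~(\ref{eq:moments}) yields
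$\E_t\Tr Z^2\leq(3/\kappa+1/5)b\leq b/2$.

Adding $\Delta$ therefore increases $\ln\det(Y+\mu)$ by at least $b/2$ on
average. Raising an eigenvalue from $y$ to $\kappa$ increases it by at least
$(\kappa-y)/(\kappa+\mu)$. Summing over rounds and using concavity of the
logarithm,
\begin{equation}
\label{eq:logdet}
\frac12\sum_{t=1}^T\E\Tr\rho_t(Y_{t-1}+\mu)^{-1}+\frac{P_T}{\kappa+\mu}
\leq d\ln\frac{(m+T+P_T)/d+\mu}{\kappa+\mu}.
\end{equation}
At $\mu=0$ this implies $e^x\leq1+x+T/m$ for $x=P_T/m$, so $x^2/2\leq T/m$. Thus
$P_T\leq\sqrt{2mT}$ and $m+T+P_T\leq dy_*$. The right side of
Eq.~(\ref{eq:logdet}) is then at most
$d\int_\kappa^{y_*}\mathrm{d}y/(y+\mu)$. Setting $\mu=0$ gives the second bound on
$P_T$ and the case $\alpha=1$. For $\alpha<1$, integrate over $\mu$ using
$y^{-\alpha}=\frac{\sin\pi\alpha}{\pi}\int_0^\infty
\mu^{-\alpha}(y+\mu)^{-1}\mathrm{d}\mu$. \qed

\textbf{Accounting for the fines}: Let $\ell_{ij}=\ln(y_i/y_j)$ and
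$L_{ij}=\ell_{ij}/(y_i-y_j)$, with $L_{ij}=1/y_i$ when $y_i=y_j$. Elementary
bounds on the logarithmic mean give
\begin{equation}
\label{eq:L}
L_{ij}\leq\frac1{\sqrt{y_iy_j}},\qquad
L_{ij}\leq\frac{1+\ln(y_k/\kappa)}{y_k}\quad\text{for both }k=i\text{ and }k=j.
\end{equation}
For round $t$ define the nonnegative quantities
\begin{equation}
A_t=\sum_{i<j}(\rho_{ii}-\rho_{jj})_+\sqrt{y_j}\,L_{ij},\qquad
G_t=2\sum_{i<j}\frac{\rho_{jj}}{\sqrt{y_j}}\,\ell_{ij},\qquad
K_t=20d^2\sum_k\rho_{kk}\frac{1+\ln(y_k/\kappa)}{y_k}.
\end{equation}
The first will pay for the rotations, and the other two for the noise in
$\Delta$. Also define the unrotated state $\sigma^0_t=Y_{t-1}/\Tr Y_{t-1}$, and
put $\Reg_T^0=-\sum_t\E\Tr\rho_t\ln\sigma_t^0-TH(\overline\rho)$.

\begin{lemma}
\label{lem:account}
For every general source, both $\Reg_T$ and $\Reg^0_T$ are at most
\begin{equation}
Q_T=B_T+\sum_{t=1}^T\E(A_t+G_t+K_t),\qquad\text{where}\qquad
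B_T=\int_0^T\ln\left(1+\frac{m+P_{\lfloor\tau\rfloor}}{\tau}\right)\mathrm{d}\tau .
\end{equation}
\end{lemma}

\textbf{Proof}: By Eq.~(\ref{eq:q}), reporting $\sigma_t$ in place of
$\sigma_t^0$ changes the conditional expected fine by
$\frac1d\sum_{i<j}\theta_{ij}(\rho_{ii}-\rho_{jj})\ell_{ij}\leq A_t$. It remains
to show that $\Reg^0_T\leq B_T+\sum_t\E(G_t+K_t)$.

Let $\Phi(Y)=\Tr[Y\ln(Y/\kappa)-Y+\kappa\Id]$. The underlying scalar function is
convex and has its minimum, zero, at $\kappa$. So $\Phi(Y_0)=0$, and step 4 cannot
increase $\Phi$. The logarithm is operator concave, and its derivative at $Y$ in
the direction $\Delta$ is the matrix $J$ with entries
$L_{kl}\Delta_{kl}$~\cite{Bhatia}. Hence $\ln(Y+\Delta)\leq\ln Y+J$. Taking the
trace against $Y+\Delta>0$, and using $\Tr YJ=\Tr\Delta$, gives
\[
\Phi(Y+\Delta)\leq\Phi(Y)+\Tr\Delta\ln(Y/\kappa)+\sum_{k,l}L_{kl}|\Delta_{kl}|^2 .
\]
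By Eqs.~(\ref{eq:theta}), (\ref{eq:moments}) and (\ref{eq:L}), the conditional
mean of the last sum is at most
\[
3\Tr\rho Y^{-1}+G_t+20d\sum_{i<j}L_{ij}(\rho_{ii}+\rho_{jj})\leq G_t+K_t .
\]
Summing over rounds,
\begin{equation}
\label{eq:telescope}
-\sum_t\E\Tr\rho_t\ln(Y_{t-1}/\kappa)\leq-\E\Phi(Y_T)+\sum_t\E(G_t+K_t).
\end{equation}

Put $W=\kappa\Id+T\overline\rho$. Since $Y_t\geq Y_{t-1}+\Delta$, we have
$\E Y_T\geq W$. The function $\Phi$ is convex, and its gradient at $W$ is
$\ln(W/\kappa)\geq0$. If $\bar p_i$ are the eigenvalues of $\overline\rho$, it
follows that
\[
\E\Phi(Y_T)\geq\Phi(W)=\int_0^T\sum_i\bar p_i\ln\left(1+\frac{\tau\bar p_i}{\kappa}\right)\mathrm{d}\tau
\geq\int_0^T\ln\frac\tau\kappa\,\mathrm{d}\tau-TH(\overline\rho).
\]
Finally, Jensen's inequality gives
$\sum_t\E\ln(\Tr Y_{t-1}/\kappa)\leq
\int_0^T\ln[(m+\tau+P_{\lfloor\tau\rfloor})/\kappa]\,\mathrm{d}\tau$. Adding this
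to Eq.~(\ref{eq:telescope}) proves the claim. \qed

Both upper bounds follow by summing $Q_T$ with the help of
Lemma~\ref{lem:growth}. Appendix~\ref{app:worst} does this for a general source,
proving Theorem~\ref{thm:minimax}(a). Appendix~\ref{app:spectrum} does it for an
i.i.d.\ source, proving Theorem~\ref{thm:spectrum}(a).

\textbf{The Best Possible Experimentalist: }
We prove the lower bounds in a more generous game. In each round Alice may name
any finite POVM $\{F_k\}$ on the current system, together with numbers
$s_k\geq0$ such that $\sum_ks_k\Tr F_k=1$. Outcome $k$ costs her $-\ln s_k$, and
her regret is her expected total fine minus $TH(\rho)$. Equivalently, she places a
bet that multiplies her capital by $ds_k$ and is fair for the state $\Id/d$. HERS
is the case $F_k=\proj{f_k}$.

Let $\rho=\sum_ip_i\proj{v_i}$, where $p$ is known and the $\ket{v_i}$ are the
columns of a Haar-random unitary. Expectations now include this unitary. We may
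fix Alice's coins, since a lower bound for all deterministic strategies survives
averaging. We discard zero effects, and assume that all $s_k>0$, since otherwise
her average regret is infinite.

In a given round, put $w_{ik}=\braopket{v_i}{F_k}{v_i}$, so that outcome $k$ has
probability $q_k=\sum_ip_iw_{ik}$. Given $\rho$ and the past, the regret of that
round is
\begin{equation}
r=\sum_ir_i,\qquad
r_i=\sum_kw_{ik}\left(p_i\ln\frac{p_i}{s_k}-p_i+s_k\right)\geq0 .
\end{equation}
For $p_i>0$ write $\zeta_{ik}=\ln(p_i/s_k)$. The bracket equals
$p_i\psi(\zeta_{ik})$, where $\psi(x)=x-1+e^{-x}$. Let $h(x)=\min\{x^2,|x|\}$. We
have $\psi(x)\geq x^2/2$ for $x\leq0$, and $\psi(x)\geq x^2/3$ on $[0,1]$.
Convexity then gives $\psi(x)\geq x/3$ for $x\geq1$. Therefore
\begin{equation}
\label{eq:ri}
\sum_kp_iw_{ik}\,h(\zeta_{ik})\leq3r_i .
\end{equation}
We will also use $h(x/2)\leq h(x)/2$, $h(4x)\leq16h(x)$, and
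$h(x-x')\leq2h(x)+2h(x')$. The last two hold because $h(x)$ increases, and
$h(x)/x^2$ does not, as $|x|$ grows.

The next lemma is a van Trees inequality~\cite{GillLevit} on the unitary group.

\begin{lemma}
\label{lem:vantrees}
Fix $t$ and $i\neq j$. Let $M$ be a Hermitian matrix determined by the first
$t-1$ outcomes, and write $M_{ij}=\braopket{v_i}{M}{v_j}$. Then
\begin{equation}
\E(M_{ii}-M_{jj})\leq\sqrt{I_{ij}\;\E|M_{ij}|^2},\qquad
I_{ij}=(p_i-p_j)^2\sum_{\text{rounds before }t}\E\sum_k\frac{w_{ik}w_{jk}}{q_k}.
\end{equation}
\end{lemma}

\textbf{Proof}: For $z\in\{1,\mathrm{i}\}$, let $\partial_z$ generate the rotation
with $\partial_z\ket{v_i}=z\ket{v_j}$ and $\partial_z\ket{v_j}=-\bar z\ket{v_i}$,
the other columns being fixed. This rotation preserves Haar measure. There are
finitely many histories. Each $q_k$ is a nonzero real-analytic function of the
unitary, hence positive almost everywhere. Let $\Sigma_z$ be the
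$\partial_z$-derivative of the log-likelihood of the first $t-1$ outcomes.

Put $g_z=\mathrm{Re}(zM_{ij})$, so that $\partial_zg_z=M_{jj}-M_{ii}$. Integration
by parts gives $\E(M_{ii}-M_{jj})=\E(g_z\Sigma_z)$. The score $\Sigma_z$ is a sum
of martingale differences $\partial_zq_k/q_k$, one for each round, and
\[
\sum_z(\partial_zq_k)^2=4(p_i-p_j)^2|\braopket{v_i}{F_k}{v_j}|^2
\leq4(p_i-p_j)^2w_{ik}w_{jk}.
\]
Thus $\sum_z\E\Sigma_z^2\leq4I_{ij}$. Also $\sum_zg_z^2=|M_{ij}|^2$. Sum over the
two values of $z$ and apply the Cauchy--Schwarz inequality. \qed

\textbf{Proof of Theorem~\ref{thm:spectrum}(b)}: Sums over $(i,j)$ in this proof
run over the pairs with $p_i>p_j>0$. For such a pair put
\[
x_{ij}=\ln(p_i/p_j),\qquad \gamma_{ij}=\sqrt{p_j}\,x_{ij},\qquad
c_{ij}=p_ih(x_{ij}).
\]
Then $\sum\gamma_{ij}=\Gamma$. Also $\gamma_{ij}^2\leq c_{ij}$, because
$x^2e^{-x}\leq h(x)$ for $x>0$.

1. \emph{Past regret limits Alice's information.} Since $x(1-e^{-x})\leq h(x)$ for
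$x>0$, we have $\gamma_{ij}^2(p_i-p_j)^2/c_{ij}\leq p_ip_jh(x_{ij})$. Moreover
$x_{ij}=\zeta_{ik}-\zeta_{jk}$ for every outcome $k$. So in any round,
\begin{align*}
\sum_{(i,j)}\frac{\gamma_{ij}^2}{c_{ij}}(p_i-p_j)^2\sum_k\frac{w_{ik}w_{jk}}{q_k}
&\leq\sum_k\frac2{q_k}\sum_{(i,j)}p_iw_{ik}\,p_jw_{jk}\,
\big[h(\zeta_{ik})+h(\zeta_{jk})\big]\\
&\leq2\sum_k\sum_{i:\,p_i>0}p_iw_{ik}\,h(\zeta_{ik})\leq6r .
\end{align*}
Summing over the rounds before $t$,
\begin{equation}
\label{eq:info}
\sum_{(i,j)}\frac{\gamma_{ij}^2}{c_{ij}}I_{ij}\leq6\Avg_{t-1}\leq6\Avg_T .
\end{equation}

2. \emph{A cheap report determines the eigenvectors accurately.} Now consider
round $t$. For each pair, let $\lambda_{ij}$ be the integer power of $2$ in
$(x_{ij}/4,\,x_{ij}/2]$, and define
\[
M^{ij}=\sum_{k:\ \zeta_{ik}\leq\lambda_{ij}}F_k .
\]
This operator lies between $0$ and $\Id$, and is determined by $p$ and the earlier
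outcomes. For fixed $i$, all $j$ with the same value $\lambda_{ij}=\lambda$ share
the same operator $M$. It satisfies
\[
\sum_{j\neq i}|M_{ij}|^2\leq\braopket{v_i}{(\Id-M)^2}{v_i}\leq1-M_{ii}
=\sum_{k:\ \zeta_{ik}>\lambda}w_{ik}.
\]
For these $j$ we have $c_{ij}\leq16p_ih(\lambda)$. The sum of $h(\lambda)$ over all
powers of $2$ below $\zeta$ is at most $2h(\zeta)$. With Eq.~(\ref{eq:ri}), this
gives
\begin{equation}
\label{eq:error}
\sum_{(i,j)}c_{ij}\,|M^{ij}_{ij}|^2\leq96\,r .
\end{equation}

3. \emph{A cheap report separates the eigenvalues.} By Eq.~(\ref{eq:ri}),
\[
\gamma_{ij}^2(1-M^{ij}_{ii})\leq16p_ih(\lambda_{ij})
\sum_{k:\ \zeta_{ik}>\lambda_{ij}}w_{ik}\leq48r_i .
\]
An outcome included in $M^{ij}$ has $\zeta_{jk}\leq-x_{ij}/2$, and so
$p_j\psi(\zeta_{jk})\geq\gamma_{ij}^2/8$. Hence
$\gamma_{ij}^2M^{ij}_{jj}\leq8r_j$. Both $1-M^{ij}_{ii}$ and $M^{ij}_{jj}$ lie in
$[0,1]$, so they are bounded by their square roots, and
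\begin{equation}
\label{eq:signal}
\sum_{(i,j)}\gamma_{ij}\,(M^{ij}_{ii}-M^{ij}_{jj})
\geq\Gamma-7d\sum_i\sqrt{r_i}\geq\Gamma-7\sqrt{d^3r}.
\end{equation}

4. Let $\bar r_t$ be the mean of $r$ in round $t$. Take the expectation of
Eq.~(\ref{eq:signal}) and apply Lemma~\ref{lem:vantrees} to each term.
Cauchy--Schwarz, with Eqs.~(\ref{eq:info}) and (\ref{eq:error}), gives
\[
\Gamma\leq7\sqrt{d^3\bar r_t}+24\sqrt{\Avg_T\,\bar r_t}
\leq25\sqrt{\bar r_t\,(\Avg_T+d^3)} .
\]
Squaring and summing over $t$ proves Eq.~(\ref{eq:lower}). \qed

\textbf{Proof of Theorem~\ref{thm:minimax}(b)}: Take a two-level spectrum in which
$\lfloor d/2\rfloor$ eigenvalues are twice as large as the others. The smaller
value is at least $2/(3d)$, so
$\Gamma\geq\lfloor d^2/4\rfloor\sqrt{2/(3d)}\,\ln2\geq d^{3/2}/8$.
Equation~(\ref{eq:lower}) then bounds $\Avg_T$ below by a universal multiple of
$\min\{T,\sqrt{d^3T}\}$. This proves the claim when $d^3/T\leq2^{15}$.

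Suppose instead that $d^3/T>2^{15}$, and let $n=\lceil\sqrt{T/d}\,\rceil$. Either
$n=1$ or $n\leq2\sqrt{T/d}$. In both cases $d/n\geq\frac12(d^3/T)^{1/3}$, so
$d/n\geq16$ and $d/n\geq(d^3/T)^{1/4}$. Take $p_1=\dots=p_n=1/n$, and let sums
run over $i\leq n<j$. Since $\sum_{i\leq n}w_{ik}=nq_k$, each round contributes at
most $d/n$ to $\sum I_{ij}$.

In round $t$, let $M$ be the sum of the $F_k$ with $s_k\geq(nd)^{-1/2}$. Then
$\Tr M\leq\sqrt{nd}$, and
\[
\sum(M_{ii}-M_{jj})=nd\Tr M\rho-n\Tr M,\qquad
\sum|M_{ij}|^2\leq\sum_{i\leq n}(M_{ii}-M_{ii}^2)\leq\frac n4 .
\]
Lemma~\ref{lem:vantrees} and Cauchy--Schwarz give
\[
\E\Tr M\rho\leq\sqrt{\frac nd}+\frac12\sqrt{\frac{T}{dn^2}}\leq\frac34 .
\]
Every outcome outside $M$ has $\zeta_{ik}\geq\frac12\ln(d/n)>1$ for $i\leq n$. By
Eq.~(\ref{eq:ri}), $\bar r_t\geq\frac1{24}\ln(d/n)$. Therefore
$\Avg_T\geq\frac1{96}T\ln(d^3/T)$, which proves the claim in this range too. \qed

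The two theorems show that an adaptive or entangled source is no harder to
forecast, up to a constant factor, than the worst i.i.d.\ source. They also show
that non-projective single-copy measurements cannot improve the minimax rate.

The square root comes from having to learn from the measurements that are being
scored, one copy at a time. Koolen, Kot{\l}owski and Warmuth~\cite{KKW} studied the
same loss when the state is revealed after each round, and showed that matrix
versions of the standard forecasters keep their classical, logarithmic regret. If
Alice may report one joint state for all $T$ copies, to be measured collectively,
Hayashi's universal state gives regret $\frac{d^2-1}{2}\ln T+O(1)$ for fixed
$d$~\cite{Hayashi}. Single-round quantum scoring rules were characterized in
general by Frongillo~\cite{Frongillo}.

The closest earlier results concern pure states. Lumbreras, Terekhov and
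Tomamichel~\cite{LTT} learned a pure qubit with polylogarithmic cumulative
infidelity, and Lumbreras and Tomamichel~\cite{LT} extended this to all
dimensions. Lumbreras \emph{et al.}~\cite{Work} applied the idea to extracting work
from unknown pure qubits. In their model, the dissipated work is the cumulative
relative entropy in thermal units. Theorem~\ref{thm:spectrum} treats this quantity
for mixed states in every dimension, and identifies exactly the spectra for which
it can be polylogarithmic.

Square-root regret is known for mixed states in linear quantum
bandits~\cite{LHT}, and in a one-parameter control problem with
decoherence~\cite{YuanShi}. Reference~\cite{Price} obtains $O(\sqrt T)$ regret for
sequential quantum tests against more general null hypotheses than ours. Its
constant grows as the inverse cube of a lower bound on the eigenvalues, and it
leaves open the rate near the boundary of state space. For the game considered
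here, Theorem~\ref{thm:minimax} holds up to the boundary and has the optimal
dependence on $d$.

Several of our tools come from elsewhere. Failure of myopic learning is a familiar
phenomenon in economics~\cite{Rothschild}. Exploration by superposing eigenvectors
is used in bandit principal component analysis~\cite{KN}, whose minimax regret is
studied in Ref.~\cite{BOS}. Measurements along matchings are used in
tomography~\cite{FO}. Log-determinant potentials~\cite{HAK} and self-bounding
regret inequalities~\cite{ZS} are standard in online learning. Our expression for
$r$ uses the distributions of Nussbaum and Szko{\l}a~\cite{NS}. The idea of
bounding Fisher information by regret, and then applying the van Trees inequality,
appears in dynamic pricing~\cite{KZ}. The scales $d^3$ and $dn^2$ are those of
single-copy tomography~\cite{CHLLS,NZ}, for which Fisher information lower bounds
have also been developed~\cite{KLMR}.

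We have not optimized the constants, and we do not claim that the additive term in
Theorem~\ref{thm:spectrum}(a) is sharp. Our bounds concern expected regret. The
optimal rate when Bob measures a bounded number of copies jointly is not
determined here.

\appendix

\section{Summing the fines for a general source}
\label{app:worst}

We prove Theorem~\ref{thm:minimax}(a) by bounding $Q_T$.
Lemma~\ref{lem:growth} gives
$m+\tau+P_{\lfloor\tau\rfloor}\leq(\sqrt m+\sqrt\tau)^2$. By Jensen's inequality,
\begin{equation}
\label{eq:B}
B_T\leq2\int_0^T\ln\left(1+\sqrt{m/\tau}\right)\mathrm{d}\tau
\leq2T\ln\left(1+20\sqrt{d^3/T}\right)
\leq40\,T\ln\left(1+\sqrt{d^3/T}\right).
\end{equation}

Put $a_t=\Tr\rho_tY_{t-1}^{-1/2}\leq1/(10d)$. Equation~(\ref{eq:L}) gives
$A_t\leq da_t$. The inequality $1+\ln x\leq2\sqrt x$ gives $K_t\leq4da_t$. Finally,
$\sum_{i<j}\ell_{ij}\leq\sum_i\ln(1+y_i/y_j)$ for each fixed $j$, so concavity gives
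\begin{equation}
\label{eq:G}
G_t\leq2d\sum_j\frac{\rho_{jj}}{\sqrt{y_j}}
\ln\left(1+\frac{\Tr Y_{t-1}}{d\,y_j}\right).
\end{equation}
If $T\leq d^3$, then $\E\Tr Y_{t-1}\leq1.21m$, and so
$\E G_t\leq\frac15\ln2.21<\frac12$. In this case
$\sum_t\E(A_t+G_t+K_t)\leq T$.

For arbitrary $T$, Eq.~(\ref{eq:growth}) with $\alpha=1/2$ gives
\[
\sum_t\E(A_t+K_t)\leq20d^2(\sqrt{y_*}-\sqrt\kappa)=20\sqrt{d^3T}.
\]
Write $\Tr Y_{t-1}=m+t-1+\Pi_t$, where $\Pi_t\geq0$ and $\E\Pi_t\leq P_T$. We have
$m+T\leq dy_*$ and $\ln(1+x)\leq4x^{1/4}$. The logarithm in Eq.~(\ref{eq:G}) is
therefore at most
\[
\ln\left(1+\frac{y_*}{y_j}\right)+\ln\left(1+\frac{\Pi_t}{m+T}\right)
\leq4\left(\frac{y_*}{y_j}\right)^{1/4}+\frac{\Pi_t}{m+T}.
\]
Use Eq.~(\ref{eq:growth}) with $\alpha=3/4$ for the first term, and
$2da_t\leq1/5$ for the second:
\[
\sum_t\E G_t\leq64d^2\,y_*^{1/4}\big(y_*^{1/4}-\kappa^{1/4}\big)+\frac{P_T}5
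\leq64d^2(\sqrt{y_*}-\sqrt\kappa)+\frac{\sqrt{2mT}}5\leq67\sqrt{d^3T}.
\]
In all cases, $Q_T\leq B_T+87\min\{T,\sqrt{d^3T}\}$. Since
$\min\{1,x\}\leq\ln(1+x)/\ln2$ for $x\geq0$, Eq.~(\ref{eq:B}) completes the proof,
with $C=166$. \qed

\section{Summing the fines for a fixed state}
\label{app:spectrum}

We prove Theorem~\ref{thm:spectrum}(a). Let $\rho_t=\rho$ have spectrum $p$, and
put $\Lambda=2+2\ln(1+T)\leq4\ln(eT)$. All implied constants below are universal.

By Lemma~\ref{lem:round}, $\|\Delta\|\leq9/8+\sqrt{y_1}/3$, so $\sqrt{y_1}$ grows
by at most $1$ per round. Hence $1+\ln(y_1/\kappa)\leq\Lambda$ throughout, and
every $\ell_{ij}\leq\Lambda$. Put $b_t=\Tr\rho Y_{t-1}^{-1}$. Since
$\ln(y_*/\kappa)\leq\Lambda$, Lemma~\ref{lem:growth} gives
\begin{equation}
\label{eq:b}
\sum_t\E b_t\leq2d\Lambda,\qquad P_T\leq m\Lambda .
\end{equation}
We have $K_t\leq20d^2\Lambda b_t$. Also,
$\int_0^T\ln(1+x/\tau)\,\mathrm{d}\tau\leq x[1+\ln(1+T)]$ for $x\geq1$. Taking
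$x=m+P_T$, we obtain
\begin{equation}
\label{eq:small}
B_T+\sum_t\E K_t=O(d^3\Lambda^2).
\end{equation}

To bound $A_t+G_t$, let $\hat p_k=y_k/\Tr Y$ be the ordered eigenvalues of
$\sigma_t^0$. Put $D_t=\KL{\rho}{\sigma^0_t}$, so that
$\sum_t\E D_t=\Reg_T^0\leq Q_T$. The classical relative entropy of $(\rho_{kk})$
with respect to $\hat p$ is at most $D_t$, by monotonicity under measurement. So is
that of $p$ with respect to $\hat p$, because
$\Tr\rho\ln\sigma_t^0\leq\sum_kp_k\ln\hat p_k$. Relative entropy dominates squared
Hellinger distance, and therefore
\begin{equation}
\label{eq:hellinger}
\sum_k\big(\sqrt{\rho_{kk}}-\sqrt{\hat p_k}\big)^2\leq D_t,\qquad
\sum_k\big(\sqrt{p_k}-\sqrt{\hat p_k}\big)^2\leq D_t .
\end{equation}
Since $\Tr Y\geq t$, the first inequality and Cauchy--Schwarz give
\[
\epsilon_t:=\sum_k\frac{|\rho_{kk}-\hat p_k|}{\sqrt{y_k}}
\leq\sqrt{D_t}\left(\sqrt{b_t}+\sqrt{d/t}\right).
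\]
Replacing each $\rho_{kk}$ by $\hat p_k$ turns $A_t$ into
$\Gamma(\hat p)/\sqrt{\Tr Y}$, and turns $G_t$ into twice that. The replacement
changes $A_t$ by at most $d\epsilon_t$, because
$\sqrt{y_j}L_{ij}\leq y_i^{-1/2}\leq y_j^{-1/2}$. It changes $G_t$ by at most
$2d\Lambda\epsilon_t$. Hence
\[
A_t+G_t\leq\frac{3\,\Gamma(\hat p)}{\sqrt t}+3d\Lambda\epsilon_t .
\]

Next we compare $\Gamma(\hat p)$ with $\Gamma(p)$. On the cone $u\geq v\geq0$,
define $g(u,v)=v\min\{\Lambda,2\ln(u/v)\}$, with $g(u,0)=0$. This function is
continuous and piecewise smooth, and its partial derivatives are at most $\Lambda$
in absolute value. We have
\[
\Gamma(\hat p)=\sum_{i<j}g\big(\sqrt{\hat p_i},\sqrt{\hat p_j}\big),\qquad
\Gamma(p)\geq\sum_{i<j}g\big(\sqrt{p_i},\sqrt{p_j}\big).
\]
The second inequality in Eq.~(\ref{eq:hellinger}) thus gives
$\Gamma(\hat p)\leq\Gamma(p)+\Lambda d^{3/2}\sqrt{D_t}$, and so
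\[
A_t+G_t\leq\frac{3\,\Gamma(p)}{\sqrt t}
+6d\Lambda\sqrt{D_t}\left(\sqrt{b_t}+\sqrt{d/t}\right).
\]
Sum over $t$ and apply Cauchy--Schwarz, using Eqs.~(\ref{eq:b}) and
(\ref{eq:small}) and $\sum_td/t\leq d\Lambda$. The result is
\[
Q_T\leq6\,\Gamma(p)\sqrt T+15\sqrt{d^3\Lambda^3Q_T}+O(d^3\Lambda^2).
\]
The middle term is at most $Q_T/7+400d^3\Lambda^3$, and $Q_T$ is finite by
Appendix~\ref{app:worst}. Rearranging gives
$\Reg_T\leq Q_T\leq7\,\Gamma(p)\sqrt T+O(d^3\Lambda^3)$. \qed

\begin{thebibliography}{99}

\bibitem{KT} R.~E. Krichevsky and V.~K. Trofimov,
IEEE Trans. Inf. Theory \textbf{27}, 199 (1981).

\bibitem{BKH} R.~Blume-Kohout and P.~Hayden,
\emph{Accurate quantum state estimation via ``Keeping the experimentalist
honest''}, arXiv:quant-ph/0603116.

\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis} (Springer, New York, 1997),
Chap.~V.

\bibitem{GillLevit} R.~D. Gill and B.~Y. Levit, Bernoulli \textbf{1}, 59 (1995).

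\bibitem{KKW} W.~M. Koolen, W.~Kot{\l}owski, and M.~K. Warmuth,
\emph{Learning eigenvectors for free}, in Advances in Neural Information
Processing Systems 24 (2011).

\bibitem{Hayashi} M.~Hayashi, Commun. Math. Phys. \textbf{293}, 171 (2010).

\bibitem{Frongillo} R.~Frongillo, \emph{Quantum information elicitation},
arXiv:2203.07469.

\bibitem{LTT} J.~Lumbreras, M.~Terekhov, and M.~Tomamichel,
\emph{Learning pure quantum states (almost) without regret}, arXiv:2406.18370.

\bibitem{LT} J.~Lumbreras and M.~Tomamichel,
\emph{Learning pure quantum states in any dimension (almost) without regret},
arXiv:2605.09019.

\bibitem{Work} J.~Lumbreras, R.~C. Huang, Y.~Hu, M.~Gu, and M.~Tomamichel,
\emph{Quantum state-agnostic work extraction (almost) without dissipation},
arXiv:2505.09456.

\bibitem{LHT} J.~Lumbreras, E.~Haapasalo, and M.~Tomamichel,
Quantum \textbf{6}, 749 (2022).

\bibitem{YuanShi} D.~Yuan and G.~Shi,
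\emph{Decoherence turns logarithmic regret into square-root regret in online
quantum control}, arXiv:2612.36079.

\bibitem{Price} \emph{The price of learning how to measure in sequential quantum
tests}, arXiv:2612.47396.

\bibitem{Rothschild} M.~Rothschild, J. Econ. Theory \textbf{9}, 185 (1974).

\bibitem{KN} W.~Kot{\l}owski and G.~Neu,
\emph{Bandit principal component analysis}, in Proceedings of the Conference on
Learning Theory (2019).

\bibitem{BOS} M.~Blanchard, D.~Ostrovskii, and A.~Saha,
\emph{Bandit PCA with minimax optimal regret}, arXiv:2607.10936.

\bibitem{FO} S.~T. Flammia and R.~O'Donnell, Quantum \textbf{8}, 1381 (2024).

\bibitem{HAK} E.~Hazan, A.~Agarwal, and S.~Kale,
Mach. Learn. \textbf{69}, 169 (2007).

\bibitem{ZS} J.~Zimmert and Y.~Seldin,
J. Mach. Learn. Res. \textbf{22}(28), 1 (2021).

\bibitem{NS} M.~Nussbaum and A.~Szko{\l}a, Ann. Statist. \textbf{37}, 1040 (2009).

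\bibitem{KZ} N.~B. Keskin and A.~Zeevi, Oper. Res. \textbf{62}, 1142 (2014).

\bibitem{CHLLS} S.~Chen, B.~Huang, J.~Li, A.~Liu, and M.~Sellke,
\emph{When does adaptivity help for quantum state learning?}, in Proceedings of
the IEEE Symposium on Foundations of Computer Science (2023).

\bibitem{NZ} A.~Nayak and X.~Zhou,
\emph{Optimal low-rank quantum state tomography with bounded-sample joint
measurements}, arXiv:2609.10514.

\bibitem{KLMR} U.~Keskin, J.~Luo, M.~Majid, and M.~Radzihovsky,
\emph{Tight lower bounds for state tomography with limited entanglement},
arXiv:2609.05718.

\end{thebibliography}

\end{document}
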